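# A Sharp Integral Test for the Variation of Subdifferentials along Rectifiable Paths of Convex Functions

Claude

*Autonomous unpublished manuscript*

Beer, Cánovas, López and Parra proved that, under a calmness assumption, the subdifferential of a finite-valued convex function on $\mathbb{R}^n$ is $(1/2)$-Hölder calm with respect to the function. We determine how far this estimate can be made uniform along a continuous path $(f_t)$ of convex functions having finite length for the supremum distance on a ball. For a nondecreasing gauge $\psi$ with $\int_0^1\psi(s)^2s^{-5}ds<\infty$, the mapping $t\mapsto\partial f_t(x)$ has finite $\psi$-variation at almost every point $x$ of the ball, with no calmness assumption. If the integral diverges, we construct a Lipschitz path of polyhedral functions for which this variation is infinite at every point. Hence, if one allows a null set of exceptional points and a monotone change of parameter that depends on the point and may jump, the modulus of continuity $\sqrt r\,\log^\gamma(1/r)$ is available for all such paths exactly when $\gamma>1/4$.

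*Keywords:* Convex functions, subdifferentials, Hölder calmness, Hausdorff distance, generalized variation.

*2020 Mathematics Subject Classification:* 49J53, 52A41, 26A45, 90C31.

## 1. Introduction

Denote by $\Gamma$ the family of convex functions $f\colon\mathbb{R}^n\to\mathbb{R}$, and by $\partial f(x)$ the subdifferential of $f$ at $x$. We fix $x_0\in\mathbb{R}^n$ and $\alpha>0$, write $\mathbb{B}$ for the closed Euclidean unit ball, and measure perturbations of functions by
$$d_\alpha(f,g):=\max_{z\in x_0+\alpha\mathbb{B}}|f(z)-g(z)|.$$
Nonempty compact sets are compared through the excess $e(A,B):=\max_{u\in A}d(u,B)$ and the Hausdorff distance $d_H(A,B):=\max\{e(A,B),e(B,A)\}$.

Our starting point is a pair of results of Beer, Cánovas, López and Parra. By [3, Theorem 5.1], if $\partial\bar f$ is calm at $(x_0,u)$ for all $u\in\partial\bar f(x_0)$, then there is a constant $\kappa$ such that
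$$e(\partial f(x_0),\partial\bar f(x_0))\le\kappa\sqrt{d_\alpha(f,\bar f)}\quad\text{for all }f\in\Gamma\text{ close enough to }\bar f.\tag{1}$$
Both $\kappa$ and the neighborhood depend on $\bar f$. By [3, Theorem 3.4], any $f,g\in\Gamma$ with $d_\alpha(f,g)\le\delta$, where $0<\delta\le\alpha^2$, satisfy
$$\partial f(x_0)\subset\partial g(x_0+\sqrt\delta\,\mathbb{B})+4\sqrt\delta\,\mathbb{B}.\tag{2}$$
The second estimate is uniform with respect to the functions, but it moves the point. We ask how much of the square root survives if the point is kept fixed and uniformity is required along a one-parameter family of functions.

A *path* is a family $\mathbf f=(f_t)_{t\in[0,1]}$ in $\Gamma$ which is continuous in $t$ for $d_\alpha$. It is *rectifiable* if its length
$$\ell_\alpha(\mathbf f):=\sup\sum_i d_\alpha(f_{t_{i-1}},f_{t_i})$$
is finite, the supremum being taken over all finite sequences $0\le t_0<\dots<t_m\le1$. A *gauge* is a nondecreasing function $\psi\colon[0,\infty[\to[0,\infty[$ with $\psi(0)=0$. The *$\psi$-variation* of the subdifferential at $x$ is
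$$V_\psi(\mathbf f,x):=\sup\sum_i\psi\big(d_H(\partial f_{t_{i-1}}(x),\partial f_{t_i}(x))\big),$$
over the same sequences. For $\psi(s)=s^2$, its finiteness means that $t\mapsto\partial f_t(x)$ is $(1/2)$-Hölder continuous after a monotone, possibly discontinuous, change of parameter. By (2), this holds at $x_0$ for every rectifiable path of functions whose gradients have a common Lipschitz constant.

For general rectifiable paths the answer is governed by the condition
$$\int_0^1\frac{\psi(s)^2}{s^5}\,ds<\infty.\tag{3}$$
If (3) holds, then $V_\psi(\mathbf f,x)$ is finite at almost every $x\in x_0+\alpha\mathbb{B}$. If (3) fails, then some Lipschitz path of polyhedral functions has $V_\psi(\mathbf f,x)=\infty$ at *every* $x$. In particular, (1) cannot be improved to $(1/2)$-Hölder continuity along paths, even if both the point and the parametrization may be chosen. This happens although all functions on the path satisfy the calmness assumption of [3] everywhere.

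Estimates related to (2) can be found in [1, 4, 8]. The closest antecedents we know at a common point are the integral inequalities of Chazal, Cohen-Steiner and Mérigot [6] (see also [12]). For equi-Lipschitz convex functions on a ball, they bound $\int\|\nabla f-\nabla g\|^2$ by a multiple of $\sup|f-g|$. They therefore control sums of squared increments over a partition fixed in advance, whereas the partition in $V_\psi$ may depend on $x$. Our example shows that such a bound does not extend to the quadratic variation.

The pattern "every power above 2, but not 2" is familiar from Lépingle's martingale inequality [11]. We borrow from that theory the counting of level crossings and the use of stopping rules [9], as well as the passage from jump counts to variation [5, 10]. The borderline here is not the Brownian one, since Taylor's exact gauge $s^2/\log\log(1/s)$ [14] does not satisfy (3).

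Section 2 collects the tools. Section 3 proves a square-summable estimate for the numbers of jumps of the subdifferential, which gives the sufficiency of (3). Section 4 contains the example. Section 5 assembles the characterization and restates it for moduli of continuity and for optimal sets.

## 2. Preliminaries and first results

We write $u'x$ for the inner product, $z_+:=\max\{z,0\}$, and $|A|$ for the Lebesgue measure of $A$. The symbol $\|\cdot\|_\infty$ denotes the supremum norm over the whole domain of a function, and $\|\cdot\|_2$ the norm of $\ell^2$ or $L^2$. Intervals are *nonoverlapping* if their interiors are disjoint. A path is *monotone* if $f_s\le f_t$ whenever $s\le t$.

### 2.1. On changes of parameter

The following fact is standard; see [7] for power gauges.

**Proposition 2.1.** *Let $\omega$ be an increasing bijection of $[0,\infty[$ and $\psi:=\omega^{-1}$. Then $V_\psi(\mathbf f,x)<\infty$ if and only if there is a nondecreasing $\tau\colon[0,1]\to\mathbb{R}$ such that*
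$$d_H(\partial f_s(x),\partial f_t(x))\le\omega(|\tau(t)-\tau(s)|)\quad\text{for all }s,t\in[0,1].\tag{4}$$

**Proof.** Under (4), the variation is at most $\tau(1)-\tau(0)$. Conversely, let $\tau(t)$ be the $\psi$-variation over $[0,t]$. For $s<t$ we have $\tau(s)+\psi(d_H(\partial f_s(x),\partial f_t(x)))\le\tau(t)$, which is (4). □

**Example 2.2.** Let $n=1$. For $f_t(x)=|x-t|$, the mapping $t\mapsto\partial f_t(x)$ is discontinuous at $t=x$. Thus $\tau$ must be allowed to jump and to depend on $x$. For $f_t(x)=|x-t^2\sin(1/t)|$, with $f_0(x)=|x|$, the set $\partial f_t(0)$ switches infinitely often between $\{-1\}$ and $\{1\}$. Thus exceptional points must be allowed too. Both paths are Lipschitz.

### 2.2. On the integral condition

Since gauges are monotone, comparison on dyadic intervals shows that, for any $c>0$, condition (3) is equivalent to
$$\sum_{k\ge0}16^k\,\psi(c\,2^{-k})^2<\infty.\tag{5}$$
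In particular, (3) holds for $\psi$ if and only if it holds for $s\mapsto\psi(cs)$. If $\psi=\omega^{-1}$ as above, we may write $\psi(s)^2=\int_0^{\psi(s)}2r\,dr$ and exchange the integrals to obtain
$$\int_0^1\frac{\psi(s)^2}{s^5}\,ds=\frac12\int_0^{\psi(1)}r\big(\omega(r)^{-4}-1\big)\,dr.\tag{6}$$

### 2.3. On conjugates, crossings and averages

For a continuous function $\varphi$ on a nonempty compact set $X\subset\mathbb{R}^n$, put
$$\varphi^*(x):=\max_{u\in X}\,(u'x-\varphi(u)).$$
Then $\varphi^*\in\Gamma$, and every maximizer belongs to $\partial\varphi^*(x)$. Conjugation reverses order, and $\|\varphi_1^*-\varphi_2^*\|_\infty\le\|\varphi_1-\varphi_2\|_\infty$. If $X$ and $\varphi$ are convex, and $\varphi:=+\infty$ outside $X$, then $u$ is a maximizer if and only if $x\in\partial\varphi(u)$, if and only if $u\in\partial\varphi^*(x)$ [13, Theorem 23.5].

We use two more classical results. Banach's indicatrix theorem [2] states that the total variation of a continuous $Y\colon[0,1]\to\mathbb{R}$ is
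$$\operatorname{Var}Y=\int_{\mathbb{R}}\#\{t:Y(t)=x\}\,dx.\tag{7}$$
Next, let $\mathbb{E}_1,\dots,\mathbb{E}_K$ be the averaging operators of successively finer finite partitions of a probability space. Doob's maximal inequality [9, Chapter VII] gives, for $\xi\in L^2$ and $\lambda>0$,
$$\operatorname{Prob}\Big\{\max_j|\mathbb{E}_j\xi|>\lambda\Big\}\le\lambda^{-2}\|\xi\|_2^2.\tag{8}$$

## 3. Upper estimates for the variation of subdifferentials

The estimates of this section hold with $d_H$ replaced by the larger quantity
$$\overline d(A,B):=\max\{\|u-v\|:u\in A,\ v\in B\}.$$
Let $\overline V_\psi\ge V_\psi$ be the corresponding variation. Let $N_\varepsilon(\mathbf f,x)$ be the supremum of the cardinalities of finite families of nonoverlapping intervals $[s,t]\subset[0,1]$, $s<t$, such that $\overline d(\partial f_s(x),\partial f_t(x))\ge\varepsilon$.

The function $N_\varepsilon(\mathbf f,\cdot)$ is measurable on the interior of $x_0+\alpha\mathbb{B}$. Indeed, the triples $(t,x,u)$ with $x$ in this interior and $u\in\partial f_t(x)$ form a $\sigma$-compact set, by [13, Theorem 24.5]. Each set $\{N_\varepsilon\ge m\}$ is therefore a projection of a $\sigma$-compact set.

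We begin with one variable. The idea is that a jump of the subdifferential at $x$ forces a normalized Haar coefficient of the conjugate function to pass through the value $x$.

**Lemma 3.1.** *Let $J$ be a compact interval and $L>0$. Let $\mathbf g=(g_t)_{t\in[0,1]}$ consist of convex functions on $\mathbb{R}$ which are $L$-Lipschitz on $J$. Assume that $\mathbf g$ is continuous, with length $\ell$, for the supremum distance on $J$. Put*
$$a_k:=(2^{-k}L)^2\int_JN_{2^{-k}L}(\mathbf g,x)\,dx,\quad k\ge0.$$
*Then $\|(a_k)\|_2\le64L\ell$. If $\mathbf g$ is monotone, then $\sup_ka_k\le64L\max_J|g_1-g_0|$, even when $\ell=\infty$.*

**Proof.** Let $\varphi_t:=(g_t|_J)^*$. Let $\mathcal D_k$ be the division of $[-L,L]$ into closed intervals of length $\lambda_k:=2^{-k-1}L$. For $I\in\mathcal D_k$, with left and right halves $I^-$ and $I^+$, define the continuous function
$$Y_I(t):=\frac4{\lambda_k^2}\Big(\int_{I^+}\varphi_t-\int_{I^-}\varphi_t\Big).$$
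This is the average, over $u\in I^-$, of the difference quotient of $\varphi_t$ between $u$ and $u+\lambda_k/2$.

Let $x\in\operatorname{int}J$, $v\in\partial g_s(x)$ and $w\in\partial g_t(x)$, with $w-v\ge2\lambda_k$. Since $v,w\in[-L,L]$, some $I\in\mathcal D_k$ lies in $[v,w]$. We have $x\in\partial\varphi_s(v)$ and $x\in\partial\varphi_t(w)$, so convexity gives $Y_I(s)\ge x\ge Y_I(t)$. Hence $Y_I$ takes the value $x$ between $s$ and $t$. A point belongs to at most two members of a family of nonoverlapping nondegenerate intervals. Therefore
$$N_{2\lambda_k}(\mathbf g,x)\le2\sum_{I\in\mathcal D_k}\#\{t:Y_I(t)=x\},$$
and (7) yields
$$a_k\le8\lambda_k^2\sum_{I\in\mathcal D_k}\operatorname{Var}Y_I.\tag{9}$$

The Haar functions $H_I:=|I|^{-1/2}(\mathbf 1_{I^+}-\mathbf 1_{I^-})$, $I\in\bigcup_k\mathcal D_k$, are orthonormal in $L^2[-L,L]$. For any $s,t$, the Cauchy–Schwarz inequality gives
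$$\lambda_k^2\sum_{I\in\mathcal D_k}|Y_I(t)-Y_I(s)|=4\lambda_k^{1/2}\sum_{I\in\mathcal D_k}|\langle\varphi_t-\varphi_s,H_I\rangle|\le4\sqrt{2L}\Big(\sum_{I\in\mathcal D_k}\langle\varphi_t-\varphi_s,H_I\rangle^2\Big)^{1/2}.$$
By Bessel's inequality, the $\ell^2$-norm in $k$ of the left-hand side is at most
$$8L\|\varphi_t-\varphi_s\|_\infty\le8L\max_J|g_t-g_s|.$$
Add these bounds over the intervals of a partition of $[0,1]$, using the triangle inequality in $\ell^2$. The variations of finitely many functions can be approached on a common partition, so
$$\Big\|\Big(\lambda_k^2\sum_{I\in\mathcal D_k}\operatorname{Var}Y_I\Big)_k\Big\|_2\le8L\ell.$$
Together with (9), this proves the first assertion.

If $\mathbf g$ is monotone, then $\varphi_t$ is nonincreasing in $t$. Hence $\operatorname{Var}Y_I\le4\lambda_k^{-2}\int_I(\varphi_0-\varphi_1)$, and (9) gives the second assertion. □

**Theorem 3.2.** *Let $\mathbf f$ be a path. Let $Q\subset x_0+\alpha\mathbb{B}$ be a closed cube, with edges of length $h$ parallel to the axes, on which every $f_t$ is $L$-Lipschitz, $L>0$. Put*
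$$\varepsilon_k:=2^{-k}\sqrt n\,L,\qquad A_k:=\varepsilon_k^2\int_QN_{\varepsilon_k}(\mathbf f,x)\,dx,\quad k\ge0.$$
*Then*
$$\|(A_k)\|_2\le64\,n^2Lh^{n-1}\,\ell_\alpha(\mathbf f).$$
*If $\mathbf f$ is monotone, then $\sup_kA_k\le64\,n^2Lh^{n-1}d_\alpha(f_0,f_1)$.*

**Proof.** If $\|u-v\|\ge\varepsilon_k$, then $|u_i-v_i|\ge2^{-k}L$ for some $i$. Moreover, the $i$-th coordinate of an element of $\partial f_t(x)$ is a subgradient of the restriction of $f_t$ to the $i$-th coordinate line through $x$. So $N_{\varepsilon_k}(\mathbf f,x)$ is at most the sum of the $n$ one-dimensional counts $N_{2^{-k}L}$ along these lines.

Apply Lemma 3.1 on each line and integrate over the other $n-1$ coordinates, using Minkowski's integral inequality for the $\ell^2$-norm. One factor $n$ comes from the directions, and the other from $\varepsilon_k^2=n(2^{-k}L)^2$. □

**Theorem 3.3.** *Let $\psi$ be a gauge and $\mathbf f$ a path. Assume one of the following:*

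(i) *$\mathbf f$ is rectifiable and $\psi$ satisfies (3);*

(ii) *$\mathbf f$ is monotone and $\int_0^1\psi(s)s^{-3}ds<\infty$.*

*Then $\overline V_\psi(\mathbf f,x)<\infty$ for almost every $x\in x_0+\alpha\mathbb{B}$.*

**Proof.** The functions $f_t$ are uniformly bounded on the ball. Hence they have a common Lipschitz constant $L>0$ on any closed cube $Q$ in its interior [13, Theorem 10.6]. Countably many such cubes, with edges parallel to the axes, cover the interior, so we may work on one of them.

At $x\in\operatorname{int}Q$, every increment $\overline d(\partial f_s(x),\partial f_t(x))$ is at most $2L$. Each nonzero increment thus lies in $[\varepsilon_k,2\varepsilon_k]$ for some $k\ge0$, and
$$\overline V_\psi(\mathbf f,x)\le\sum_{k\ge0}\psi(2\varepsilon_k)N_{\varepsilon_k}(\mathbf f,x).$$
The integral of the right-hand side over $Q$ is $\sum_k\psi(2\varepsilon_k)\varepsilon_k^{-2}A_k$. The sequence $(\psi(2\varepsilon_k)\varepsilon_k^{-2})$ is square summable in case (i), by (5), and summable in case (ii). In both cases Theorem 3.2 shows that the integral is finite. □

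## 4. Lower estimates for the variation of subdifferentials

In this section $n=1$, and $\psi$ is a gauge for which (3) fails. In particular, $\psi(1)>0$.

Let $\mathcal P$ be the convex set of polyhedral convex functions on $\mathbb{R}$ with slope $0$ near $-\infty$ and slope $1$ near $+\infty$. These are the conjugates of the continuous, convex, piecewise affine functions on $[0,1]$. The simplest ones are $q_y(x):=(x-y)_+$, which satisfy $\|q_y-q_z\|_\infty=|y-z|$.

### 4.1. A path with many scales

We first construct the conjugates $\varphi_t$ of the functions on the path. Each kink of $\varphi_t$ corresponds to an affine piece of $\varphi_t^*$, and moving the kink changes the slope of that piece. We let the kinks oscillate with many different amplitudes, while a translation carries all the affine pieces across $[0,1]$. A point meets these pieces one after another, so the contributions of the different amplitudes to its variation add up. Their contributions to the speed of the path are almost orthogonal.

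**The parameters.** Fix an integer power of two $\eta\le2^{-9}$. The series (5), with $c=1/2$, diverges along some residue class of indices modulo $\log_2(1/\eta)$. So there is a power of two $\varepsilon_0\in\,]\eta,1]$ such that
$$\varepsilon_k:=\varepsilon_0\eta^k,\qquad w_k:=\psi(\varepsilon_k/2)\,\varepsilon_k^{-2}\qquad(k\ge1)$$
satisfy $\sum_kw_k^2=\infty$. Choose $K$ with $W:=(\sum_{k=1}^Kw_k^2)^{1/2}\ge2/\eta$. For $1\le k\le K$, put
$$m_k:=\Big\lceil\frac{\eta w_k}{W\varepsilon_k}\Big\rceil,\qquad b_k:=(m_k+2)\varepsilon_k.$$
Since $b_k\le\eta w_k/W+3\varepsilon_k$ and $\sum_{k\geq 1}\varepsilon_k\le4\eta/3$, we have
$$\|b\|_2\le5\eta,\qquad A:=\sum_{k=1}^K\frac{m_k\,\psi(\varepsilon_k/2)}{\varepsilon_k}\ge\eta W\ge2.\tag{10}$$

Set $T_0:=\eta$, and successively choose powers of two $T_1,\dots,T_K$ so small that
$$r_k:=(m_k+2)T_k\le\varepsilon_kT_{k-1}/4.$$
It follows that
$$T_k\le\frac{\varepsilon_kT_{k-1}}8\quad(1\le k\le K),\qquad\sum_{i=k+1}^K\frac{2r_i}{\varepsilon_i}\le T_k\quad(0\le k\le K).\tag{11}$$

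**Boxes and curves.** A *cell* of level $k$ is an interval $]j\varepsilon_k,(j+1)\varepsilon_k[\,\subset[0,1]$, and a *period* of level $k$ is an interval $]lT_k,(l+1)T_k[\,\subset[0,1]$, where $j,l$ are integers. A *box* of level $k$ is the product $I\times P$ of a cell and a period of that level. Up to null sets, the boxes form successively finer partitions of the unit square, whose points we write as $(u,t)$.

Let $c_I$ be the center of the cell $I$, and let $\Delta(s)$ be the distance from $s$ to $\mathbb{Z}$. The *curves* of level $k$ are the $2/\varepsilon_k$ curves
$$u=c_I\pm\varepsilon_k\Delta(t/T_k),\qquad I\text{ a cell of level }k.$$
Let $\nu_k(u,t)$ be the number of them whose value at time $t$ is less than $u$. This function is $T_k$-periodic in $t$.

In each box $R=I\times P$ of level $k$, two curves enclose a rhombus. On this rhombus we erect the pyramid
$$\Pi_R(u,t):=r_k\big(\varepsilon_k\Delta(t/T_k)-|u-c_I|\big)_+\quad\text{for }(u,t)\in R,$$
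with $\Pi_R:=0$ outside $R$. It is a Lipschitz function on the square.

Let $\xi_k$ equal $b_k$ on the open earlier half of each rhombus of level $k$, $-b_k$ on its open later half, and $0$ elsewhere. On each box $R$ of level $k$, the function $\xi_k$ has mean zero and coincides almost everywhere with $\partial\Pi_R/\partial t$.

For $i<k$, let $U_{ik}$ be the union of the boxes of level $k$ that are met by a curve of level $i$. During a period of level $k$, such a curve moves by at most $\varepsilon_iT_k/T_i<\varepsilon_k$, so it meets at most two boxes. Consequently
$$|U_{ik}|\le\frac2{\varepsilon_i}\cdot2\varepsilon_k=4\eta^{k-i}.\tag{12}$$
Since $T_k$ divides $T_i/2$, the oscillation of $\xi_i$ on any box of level $k$ is at most $b_i$. On a box of level $k$ outside $U_{ik}$, both $\xi_i$ and $\nu_i$ are constant.

**The stopping rule.** Call a box $R$ of level $k$ *active* if, for every $j\le k$,
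$$|\xi_1+\dots+\xi_{j-1}|\le1\quad\text{on the whole box of level }j\text{ containing }R.$$
All boxes of level $1$ are active, and every box containing an active box is active. Call $R$ *good* if it is active and is met by no curve of level less than $k$.

**Lemma 4.1.** *For each $k$, the good boxes of level $k$ have total area at least $1-6\eta$.*

**Proof.** Put $\xi:=\xi_1+\dots+\xi_K$, and let $\mathbb{E}_j$ denote averaging over the boxes of level $j$. For $i<j$, the boxes of level $j$ outside $U_{ij}$ contribute nothing to $\int\xi_i\xi_j$. So (12) gives $|\int\xi_i\xi_j|\le4\eta^{j-i}b_ib_j$, whence
$$\|\xi\|_2^2\le\Big(1+\frac{8\eta}{1-\eta}\Big)\|b\|_2^2\le2\|b\|_2^2.$$

For $i\ge j$ we have $\mathbb{E}_j\xi_i=0$. Therefore, on each box of level $j$,
$$|\xi_1+\dots+\xi_{j-1}|\le|\mathbb{E}_j\xi|+O_j,\qquad O_j:=\sum_{i<j}b_i\mathbf 1_{U_{ij}},$$
and the right-hand side is constant on that box. Every inactive box is thus contained in
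$$\Big\{\max_j|\mathbb{E}_j\xi|>\tfrac12\Big\}\cup\Big\{\max_jO_j>\tfrac12\Big\}.$$

By (8), the first set has area at most $8\|b\|_2^2$. For the second, (12) gives $\|O_j\|_2\le2\sum_{i<j}b_i\eta^{(j-i)/2}$. Young's convolution inequality then yields
$$\sum_j\|O_j\|_2^2\le\Big(\frac{2\sqrt\eta}{1-\sqrt\eta}\Big)^2\|b\|_2^2\le\|b\|_2^2.$$
By Chebyshev's inequality, the second set has area at most $4\|b\|_2^2$.

Hence the inactive boxes of level $k$ have total area at most $12\|b\|_2^2\le300\eta^2\le\eta$. Finally, $\sum_{i<k}|U_{ik}|\le4\eta/(1-\eta)\le5\eta$. □

**The path.** For $u,t\in[0,1]$, define
$$\varphi_t^k(u):=\sum_I2r_k(u-c_I)_++\sum_{R\text{ active}}\Pi_R(u,t),$$
where both sums are restricted to level $k$, and put
$$\varphi_t(u):=tu+\sum_{k=1}^K\varphi_t^k(u),\qquad g_t:=\varphi_t^*.$$

**Lemma 4.2.** *For all $s,t\in[0,1]$ we have $g_t\in\mathcal P$, $\|g_t-q_0\|_\infty\le2$ and $\|g_t-g_s\|_\infty\le3|t-s|$.*

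**Proof.** The identity $2z_++(\theta-|z|)_+=(z+\theta)_++(z-\theta)_+$, valid for $\theta\ge0$, shows that
$$\varphi_t^k(u)=r_k\sum_I\Big[(u-c_I+\theta_I(t))_++(u-c_I-\theta_I(t))_+\Big].\tag{13}$$
Here $\theta_I(t):=\varepsilon_k\Delta(t/T_k)$ if $t$ lies in a period $P$ such that $I\times P$ is active, and $\theta_I(t):=0$ otherwise. So $\varphi_t^k$ is convex and piecewise affine, vanishes at $0$, and has slopes in $[0,2r_k/\varepsilon_k]$. By (11), $0\le\varphi_t\le1+\eta$. Since $q_0$ is the conjugate of the zero function on $[0,1]$, the first two assertions follow.

At almost every $(u,t)$, the active boxes containing this point are those of levels $1,\dots,k$, for some $k$ depending on the point. There,
$$\Big|\frac{\partial\varphi_t(u)}{\partial t}\Big|=|u+(\xi_1+\dots+\xi_{k-1})+\xi_k|\le2+b_k\le3.$$
The function $(u,t)\mapsto\varphi_t(u)$ is Lipschitz. Hence $|\varphi_t(u)-\varphi_s(u)|\le3|t-s|$ for almost all $u$, and for all $u$ by continuity. Conjugation preserves this bound. □

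Next we locate the increments of the subdifferential. Let
$$R=I\times P=\,]j\varepsilon_k,(j+1)\varepsilon_k[\,\times\,]t_R,t_R+T_k[$$
be a good box of level $k$. For $i<k$, write $\nu_i(R)$ for the constant value of $\nu_i$ on $R$. Define
$$y_R:=t_R+\sum_{i<k}r_i\nu_i(R)+2jr_k,\qquad J_R:=\,]y_R+2T_k,\ y_R+r_k[.$$
The interval $J_R$ has length $m_kT_k$, and it lies in $[0,1+\eta]$ by (11). Consider the step function
$$Z(x):=\sum_{k=1}^K\psi(\varepsilon_k/2)\sum_{R\text{ good, of level }k}\mathbf 1_{J_R}(x).$$

**Lemma 4.3.** *For every $x\in\mathbb{R}$ we have $V_\psi(\mathbf g,x)\ge Z(x)$.*

**Proof.** Let $R$ be as above. Put $P_R:=\,]t_R,t_R+T_k/2[$ and $a_R(t):=c_I-\varepsilon_k\Delta(t/T_k)$. Fix $t\in P_R$. Then $(a_R(t),t)\in R$, and all boxes containing $R$ are active. From (13) we read the following:

- for $i<k$, the function $\varphi_t^i$ is affine near $a_R(t)$, with slope $r_i\nu_i(R)$;
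- $\partial\varphi_t^k(a_R(t))=[2jr_k,(2j+1)r_k]$;
- the slopes of $\sum_{i>k}\varphi_t^i$ lie in $[0,T_k]$, by (11).

Hence the left derivative of $\varphi_t$ at $a_R(t)$ is at most $y_R+2T_k$, and its right derivative is at least $y_R+r_k$. So $J_R\subset\partial\varphi_t(a_R(t))$, that is,
$$g_t(x)=a_R(t)\,x-\varphi_t(a_R(t))\quad\text{for all }x\in J_R.$$
By continuity this also holds at the endpoints of $P_R$. As $J_R$ is open,
$$\partial g_t(x)=\{a_R(t)\}\quad\text{for all }x\in J_R\text{ and }t\in\operatorname{cl}P_R.\tag{14}$$
Between the endpoints of $P_R$, this singleton moves by $\varepsilon_k/2$.

It remains to check that, for fixed $x$, the intervals $P_R$ with $x\in J_R$ are pairwise disjoint. Suppose that $x\in J_R\cap J_{\widetilde R}$ and $t\in P_R\cap P_{\widetilde R}$. By (14), $a_R(t)=a_{\widetilde R}(t)$. So the point $(a_R(t),t)$ belongs to both boxes and lies on a curve of each of their levels. The levels cannot differ, because the smaller box is good. Boxes of the same level are disjoint, so $R=\widetilde R$. □

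**Lemma 4.4.** *The set $B:=\{x\in[0,1]:Z(x)<1\}$ has measure at most $14\eta$.*

**Proof.** Fix a cell $I$ of level $k$. We claim that distinct good boxes $R=I\times P$ and $\widetilde R=I\times\widetilde P$ have $y_R\ne y_{\widetilde R}$. If $y_R=y_{\widetilde R}$, then the midpoints $t$ of $P$ and $\tilde t$ of $\widetilde P$ satisfy
$$t+\sum_{i<k}r_i\nu_i(c_I,t)=\tilde t+\sum_{i<k}r_i\nu_i(c_I,\tilde t).$$
For $k=1$ this says $t=\tilde t$. For $k>1$, all the $r_i$ in these sums are multiples of $T_{k-1}$, and hence so is $t-\tilde t$. By periodicity, the terms with $i=k-1$ cancel. The same argument then cancels the terms with $i=k-2,\dots,1$ in turn. Again $t=\tilde t$, and the claim follows.

The intervals $J_R$ associated with $I$ therefore have distinct left endpoints in $T_k\mathbb{Z}$. They have length $m_kT_k$, so no point belongs to more than $m_k$ of them. Since there are $1/\varepsilon_k$ cells of level $k$, we get $Z\le A$ everywhere, with $A$ as in (10).

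By Lemma 4.1 there are at least $(1-6\eta)/(\varepsilon_kT_k)$ good boxes of level $k$. Hence $\int Z\ge(1-6\eta)A$. As $Z$ vanishes outside $[0,1+\eta]$,
$$\int_0^{1+\eta}(A-Z)\le7\eta A.$$
On $B$ we have $A-Z\ge A/2$, because $A\ge2$. So $|B|\le14\eta$. □

### 4.2. Infinite variation at every point

By a *loop of duration $\lambda$ at $q$* we mean a mapping from an interval of length $\lambda$ into $\mathcal P$ which is $1$-Lipschitz for $\|\cdot\|_\infty$ and equals $q$ at both ends. The $\psi$-variation is defined as before. It is unchanged by increasing affine changes of parameter, and it is superadditive under concatenation.

**Proposition 4.5.** *If (3) fails, there is a loop of duration $14$ at $q_0$ whose $\psi$-variation is at least $1$ at every $x\in[0,1]$.*

**Proof.** Let $M:=\lceil1/\psi(1)\rceil$, and carry out the construction above with $\eta$ so small that $30M\eta\le1$.

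Go from $q_0$ to $g_0$ along a line segment, follow $\mathbf g$, and return from $g_1$ to $q_0$ along a line segment. By Lemma 4.2 this can be done in time $7$. By Lemma 4.3, the variation is at least $1$ on $[0,1]\setminus B$.

Since $Z$ is a step function, Lemma 4.4 allows us to cover $B$ by finitely many disjoint open intervals in $[-1,2]$, of total length at most $15\eta$. Now follow the functions $q_y$, with $y$ going from $0$ to $-1$, then to $2$, and back to $0$. On the way, let $y$ make $M$ additional round trips across each covering interval. This takes time at most $6+30M\eta\le7$.

If $x$ lies in a covering interval, each traversal of that interval switches $\partial q_y(x)$ between $\{1\}$ and $\{0\}$. So the variation at $x$ is at least $M\psi(1)\ge1$. □

**Theorem 4.6.** *Let $\psi$ be a gauge for which (3) fails. Then there is a path $\mathbf f$ in $\mathcal P$, with $\|f_t-f_s\|_\infty\le|t-s|$ for all $s,t$, such that*
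$$V_{\psi(\cdot/\kappa)}(\mathbf f,x)=\infty\quad\text{for every }x\in\mathbb{R}\text{ and every }\kappa>0.$$

**Proof.** For each integer $j\ge1$, put $\lambda_j:=2^{-j}/(30j)$ and $\psi_j(s):=\psi(\lambda_js/j)$. Condition (3) fails for $\psi_j$, so Proposition 4.5 provides a loop for this gauge.

Replace each function $g$ on that loop by $x\mapsto2j\,g((x+j)/(2j))$, and multiply the time by $2j$. We obtain a loop of duration $28j$ at $q_{-j}$ whose $\psi_j$-variation is at least $1$ on $[-j,j]$. Joining its ends to $q_0$ through the functions $q_y$ gives a loop $(g_t^j)$ of duration $30j$ at $q_0$ with the same property.

After multiplying the time by $\lambda_j$, the functions
$$(1-\lambda_j)q_0+\lambda_jg_t^j$$
form a loop of duration $2^{-j}$ at $q_0$. Adding the same compact interval to two compact intervals does not change their Hausdorff distance. So the increments of the subdifferential along this loop are $\lambda_j$ times those along $(g_t^j)$. Its variation for the gauge $\psi(\cdot/j)$ is therefore at least $1$ on $[-j,j]$.

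Run the $j$-th loop on $[1-2^{1-j},1-2^{-j}]$, and set $f_1:=q_0$. The resulting path is $1$-Lipschitz. Given $x$ and $\kappa$, each loop with $j\ge\max\{|x|,\kappa\}$ contributes at least $1$ to $V_{\psi(\cdot/\kappa)}(\mathbf f,x)$. □

**Remark 4.7.** A finite-valued polyhedral convex function $f$ satisfies $\partial f(y)\subset\partial f(x)$ for all $y$ near $x$. Thus the calmness assumption of [3, Theorem 5.1] holds, with constant $0$, at every pair $(f_t,x)$ in Theorem 4.6. Estimate (1) is valid at each of these pairs.

## 5. Conclusions

Theorem 3.3 gives a uniform counterpart of (1) along rectifiable paths, at almost every point and without calmness assumptions. Theorem 4.6 shows that its condition on the gauge cannot be weakened. Together they yield the following characterization, which is the same in all dimensions.

**Theorem 5.1.** *Let $n\ge1$, $x_0\in\mathbb{R}^n$ and $\alpha>0$. For a gauge $\psi$, the following conditions are equivalent:*

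(i) $\int_0^1\psi(s)^2s^{-5}\,ds<\infty$;

(ii) *every rectifiable path $\mathbf f$ satisfies $V_\psi(\mathbf f,x)<\infty$ for almost every $x\in x_0+\alpha\mathbb{B}$;*

(iii) *every path $\mathbf f$ of $1$-Lipschitz polyhedral functions with $\|f_t-f_s\|_\infty\le|t-s|$ satisfies $V_\psi(\mathbf f,x)<\infty$ for at least one $x\in\mathbb{R}^n$.*

**Proof.** (i) ⇒ (ii) is contained in Theorem 3.3, and (ii) ⇒ (iii) is immediate. If (i) fails, regard the functions of Theorem 4.6 as functions on $\mathbb{R}^n$ depending only on the first coordinate. This path violates (iii). □

For $\psi(s)=s^p$, condition (i) reads $p>2$. If $\psi(s)=s^2/\log^\beta(1/s)$ near $0$, it reads $\beta>1/2$. In terms of moduli of continuity we have the next statement.

**Corollary 5.2.** *Let $\omega$ be an increasing bijection of $[0,\infty[$.*

(i) *If $\int_0^1r\,\omega(r)^{-4}dr<\infty$, then for every rectifiable path and almost every $x\in x_0+\alpha\mathbb{B}$ there is a nondecreasing $\tau\colon[0,1]\to\mathbb{R}$ for which (4) holds.*

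(ii) *Otherwise, there is a Lipschitz path of polyhedral functions for which (4) fails for every $x\in\mathbb{R}^n$ and every such $\tau$, even if $\omega$ is multiplied by a constant depending on $x$.*

*In particular, if $\omega(r)=\sqrt r\,\log^\gamma(1/r)$ near $0$, then case* (i) *occurs exactly when $\gamma>1/4$.*

**Proof.** Combine Proposition 2.1 and (6) with Theorems 3.3 and 4.6. For (ii), note that the inverse of $\kappa\omega$ is $\omega^{-1}(\cdot/\kappa)$. □

The same test governs the optimal sets of linearly perturbed problems, where the positive part needs no convexity.

**Corollary 5.3.** *Let $X\subset\mathbb{R}^n$ be nonempty and compact, and let $(\varphi_t)_{t\in[0,1]}$ be a continuous curve of finite length in $(C(X),\|\cdot\|_\infty)$. If the gauge $\psi$ satisfies (3), then for almost every $x\in\mathbb{R}^n$ the mapping*
$$t\mapsto\mathcal M_t(x):=\operatorname*{argmin}_{u\in X}\,(\varphi_t(u)-x'u)$$
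*has finite $\psi$-variation for $d_H$. If (3) fails, there is a Lipschitz curve of convex piecewise affine functions on $X=[0,1]$ for which this variation is infinite at every $x\in\mathbb{R}$.*

**Proof.** The path $f_t:=\varphi_t^*$ is rectifiable on every ball, and $\mathcal M_t(x)\subset\partial f_t(x)$. Hence
$$d_H(\mathcal M_s(x),\mathcal M_t(x))\le\overline d(\partial f_s(x),\partial f_t(x)),$$
and Theorem 3.3 applies. For the second assertion, let $\varphi_t$ be the Fenchel conjugates of the functions in Theorem 4.6. They have domain $[0,1]$, satisfy $\|\varphi_t-\varphi_s\|_\infty\le|t-s|$ there, and give $\mathcal M_t(x)=\partial f_t(x)$. □

Finally, consider monotone paths of arbitrary length. By Theorem 3.3(ii), every gauge $s^p$ with $p>2$ gives finite variation almost everywhere on the ball. The power $2$ does not, since adding the constant $t$ to $f_t$ makes the path of Theorem 4.6 monotone. For this class we have thus found the critical power, but we have not determined the exact condition on the gauge.
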